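# A Sharp Threshold for the Minimal Degree Bias of Transformers in Generalization on the Unseen

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Transformers with trained weights prefer interpolators of minimal degree in the generalization on the unseen (GOTU) setting. We consider sparse targets on sequences of length $d$ over any finite alphabet, smooth networks of any fixed depth at least two with subpolynomial weights, and the interpolator of smallest readout norm. The answer depends on the range $\beta$ of the attention logits. For $\beta=\gamma\log d$, a function of degree $p$ requires readout norm $d^{(1-\gamma)_+p+o(1)}$. Hence the network selects a minimal degree interpolator on every sparse task when $\gamma<1$. When $\gamma\ge1$, degree no longer affects the cost to leading order, and predictions stay in the range of the training labels. For a layer of attention heads, we show that a bias towards decision lists takes over above the threshold. Finally, we solve a two-timescale training dynamics that starts at the minimal degree interpolator and moves, at zero training error, to the minimum of the tokens. This limit is exactly the unexplained quartic polynomial that Pushkin, Berthier and Abbe (2024) observed in a Transformer.

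## 1. Introduction

A model trained on a combinatorial task sees only some combinations of tokens, and its inductive bias decides what it predicts on the others. The GOTU setting of Abbe et al. (2023) isolates this question by revealing one part of the domain entirely and withholding the rest. For sparse Boolean targets, they proved that random feature (RF) models learn a minimal degree interpolator (MDI). They observed the same behavior in Transformers, with a leakage towards higher degrees at large learning rates.

Pushkin et al. (2024) extended the RF theorem to small features and to roots of unity. They also trained a Transformer on three token values and found that it settles on a specific polynomial of degree four, although a linear interpolator exists. They asked what else governs the bias of Transformers, and how that bias evolves when training continues after the loss is small.

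These experiments call for a theory that accounts for both the bias and its failure. In this paper we give one, in which the deciding quantity is
$$\kappa=e^\beta/d,$$
where $\beta$ is the range of the attention logits and $d$ is the sequence length. No token can receive more than a fraction $\kappa$ of the attention. When $\kappa$ is small, a Transformer is forced into a small feature regime, however its weights are trained. When $\kappa$ is large, attention can select a token, and a different bias appears.

## 2. Contributions and a Motivating Example

Let $x\in\{-1,0,1\}^d$ and $f(x)=x_1x_2$, and train on the inputs with $(x_1-1)(x_2-1)=0$. The MDI is $x_1+x_2-1$. The Transformer of Pushkin et al. (2024, Section 7.4) instead approaches the polynomial on the left below. Evaluating it at the nine points shows that
$$\tfrac12\left(x_1+x_2-x_1^2+x_1x_2-x_2^2+x_1^2x_2^2\right)=\min(x_1,x_2). \tag{1}$$
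So the learned function is a priority rule: report $-1$ if it is present, otherwise $0$ if it is present, otherwise $1$. Unlike the MDI, which predicts $-3$ at $(-1,-1)$, it never leaves the range of the labels.

Do Transformers have a minimal degree bias, then? Our results answer as follows.

1. (Any depth, logit range below $\log d$) **Yes.** On every sparse task, each minimum-norm interpolator is close to an MDI. See Theorem 4.2(i).
2. (Any depth, logit range at least $\log d$) **No.** Minimum-norm interpolators stay in the range of the labels, and all functions in that range cost nearly the same. See Theorem 4.2(ii).
3. (One attention layer, above the threshold) Degree is replaced by a norm whose atoms are decision lists. On a family of Boolean tasks we compute the whole crossover. See Theorem 5.1 and Example 5.3.
4. (Long training) In the example above, gradient descent on the scores of one head, with the values kept optimal, leads from $x_1+x_2-1$ to (1). See Theorem 6.1.

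## 3. Background

### 3.1 Notation

Let $\mathcal X$ be an alphabet of size $q\ge2$, let $k<d$, and write $x=(z,y)\in\mathcal X^k\times\mathcal X^{d-k}$. The target $f$ depends only on $z$, and the seen domain is $\mathcal D\times\mathcal X^{d-k}$ for some $\mathcal D\subseteq\mathcal X^k$. An *interpolator* is a function that agrees with $f$ there. Our models have a free output bias, so we exclude constant labels and normalize
$$\min_{\mathcal D}f=-1,\qquad\max_{\mathcal D}f=1.$$
Distances between functions are taken in the sup norm.

Let $\Pi_p$ be the span of the functions on $\mathcal X^k$ that depend on at most $p$ coordinates. The *degree* of $g$ is the least $p$ with $g\in\Pi_p$. For $q=2$ this is the Fourier degree. In general it is the degree in the one-hot encoding, which is the appropriate notion when token embeddings are trained. We write $p_*$ for the least degree of an interpolator, and $\mathcal M$ for the set of interpolators in $\Pi_{p_*}$. In Section 2, $\mathcal M=\{x_1+x_2-1\}$.

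Fix a token $o$. For $T\subseteq[k]$ and $c\in(\mathcal X\setminus\{o\})^T$, let $\chi_{T,c}(z)=\prod_{i\in T}\mathbf 1[z_i=c_i]$. By Möbius inversion,
$$g=\sum_{T,c}\hat g(T,c)\chi_{T,c},\qquad \hat g(T,c)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(c_{T'},o), \tag{2}$$
where $(c_{T'},o)$ equals $c$ on $T'$ and $o$ elsewhere. The monomials with $|T|\le p$ form a basis of $\Pi_p$.

### 3.2 The Transformer and the Two Regimes

We use a pre-normalization encoder with a classification token at position $0$. Let $\nu(h)=h/\sqrt{1+\|h\|^2}$. This is RMS normalization, with its stabilizing constant scaled to $1$ and its gains absorbed into the adjacent weights.

The initial states are $h_0=P_0$ and $h_i=E_{x_i}+P_i$ in $\mathbb R^m$. Each of $L$ blocks has its own weights and applies
$$h_i\leftarrow h_i+\sum_{r=1}^HV_r\frac{\sum_{j=0}^d e^{\ell^r_{ij}}\nu(h_j)}{\sum_{j=0}^d e^{\ell^r_{ij}}},\qquad \ell^r_{ij}=\langle\nu(h_i),Q_r\nu(h_j)\rangle,$$
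followed by an MLP with $M$ hidden units,
$$h_i\leftarrow h_i+W_2\,\sigma\big(W_1\nu(h_i)+b_1\big)+b_2.$$
The output is $F(x)=b+\langle a,\nu(h_0)\rangle$. We call $(a,b)$ the readout and denote all other parameters by $\theta$.

Let $\Theta(B,\beta)$ be the set of $\theta$ such that:

- every vector and matrix in $\theta$ has Euclidean (Frobenius) norm at most $B$;
- $|\ell^r_{ij}-\ell^r_{ij'}|\le\beta$ for every input, block, head and $i,j,j'$.

A *minimum-norm interpolator* minimizes $\|a\|$ over all interpolating $(\theta,a,b)$ with $\theta\in\Theta(B,\beta)$. We denote the minimum by $R_*$. This is the solution concept of the RF theorems, except that the features are now optimized too. Since $\Theta(B,\beta)$ is compact, minimizers of the square loss plus $\lambda\|a\|^2$ accumulate at such interpolators as $\lambda\to0$, provided that an interpolator exists.

We call $\beta<\log d$ the *diffuse regime* and $\beta\ge\log d$ the *selective regime*. Throughout, $C$ denotes a constant that depends only on $k,q,\sigma,L,H,m,M$ and may change between occurrences.

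## 4. The Threshold for Min-Degree Interpolation

**Assumption 4.1.** The activation $\sigma$ is smooth and is not a polynomial, and $\sigma$ and each of its derivatives grow at most polynomially. The sizes satisfy $L\ge2$, $H\geq 1$, $m\ge kq+2$ and $M\ge q^k+(k+1)q+1$. Finally, $B\ge C_0(1+\beta)$ for a sufficiently large constant $C_0=C_0(k,q,\sigma)\ge2$.

GELU, SiLU, tanh and softplus all qualify. The last condition allows the weights to produce a logit range of $\beta$.

**Theorem 4.2.** *Under Assumption 4.1, minimum-norm interpolators exist for every $f$ and $\mathcal D$. Let $F$ be any of them.*

*(i) If $\beta\le\log d$, then*
$$\max_y\ \operatorname{dist}\big(F(\cdot,y),\mathcal M\big)\le B^C\,\frac{e^\beta}{d}.$$

*(ii) If $\beta\ge\log d$, then $\|F\|_\infty\le1+C/B^2$. Moreover, every interpolator $g:\mathcal X^k\to[-1,1]$, whatever its degree, is computed by a network in the class with $\|a\|\le(1+C/B^2)R_*$.*

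For polylogarithmic $B$, this locates the transition within $O(\log\log d)$ of $\log d$. In the example of Section 2, $F$ converges uniformly to $x_1+x_2-1$ if $\beta\le\log d-C'\log\log d$ with $C'$ large enough. If $\beta\ge\log d$, its distance from that function is at least $2-o(1)$.

The theorem rests on matching bounds for the cost of a function. Let $\mathcal C(g)$ be the least $\|a\|$ among the networks with $\theta\in\Theta(B,\beta)$ that compute $g(z)$ on all of $\mathcal X^d$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds. Let $g$ have degree $p$, minimum $-1$ and maximum $1$. Then*
$$B^{-C}\max_{|T|=p,\ c}|\hat g(T,c)|\;\kappa^{-p}\ \le\ \mathcal C(g)\ \le\ C\kappa^{-p}\qquad\text{if }\kappa\le1,$$
$$1\ \le\ \mathcal C(g)\ \le\ 1+C/B^2\qquad\text{if }\kappa\ge1.$$
*In particular, if $\beta=\gamma\log d$ and $B=d^{o(1)}$, then $\mathcal C(g)=d^{(1-\gamma)_+p+o(1)}$.*

**Remark 4.4.** Exact minimization is not needed. For $\kappa\le1$ we prove that every network in the class satisfies
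$$\operatorname{dist}\big(F(\cdot,y),\mathcal M\big)\le B^C\|a\|\,\kappa^{p_*+1}+C\max_{z\in\mathcal D}|F(z,y)-f(z)|. \tag{3}$$
Exceeding the minimal norm by a factor $K$ therefore multiplies the error in (i) by at most $K$.

**Remark 4.5.** Inequality (3) also applies to early stopping. Train the readout from zero by gradient flow on $\frac12\mathbb E(F-f)^2$, and update $\theta$ by any rule that keeps it in $\Theta(B,\beta)$. Then
$$\tfrac{d}{dt}\tfrac12(\|a\|^2+b^2)=\mathbb E[(f-F)F]\le\tfrac14,$$
so $\|a\|\le\sqrt{t/2}$. If the seen domain is fitted to uniform accuracy $\epsilon$ at a time $t\le\kappa^{-2p_*-1}$, the network is then within $B^C\sqrt\kappa+C\epsilon$ of $\mathcal M$.

The proofs are in Appendix A and have two parts. The first shows that the joint effect of any $j\le k$ tokens on the classification token is at most $B^C\kappa^j$, at every depth and for all weights. Hahn (2020) proved a bound of this type for one token. Comparing degrees requires a separate factor $\kappa$ for each token in the interaction. The second part attains this bound with two blocks. One erases the irrelevant positions. The other passes the relevant tokens to an MLP at scale $\kappa$, where the neurons act as the small features of Pushkin et al. (2024).

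## 5. Decision Lists in the Selective Regime

By Theorem 4.2(ii), the readout norm barely separates bounded interpolators once an MLP receives the tokens at full strength. To find the bias of attention itself, we now remove the MLP.

A *literal* is a pair $(i,c)$ of a position and a token. A head assigns a score $s_{i,c}$ and a value $w_{i,c}$ to each literal, and computes
$$\operatorname{Att}(s,w;x)=\sum_{i=1}^dp_i(x)\,w_{i,x_i},\qquad p_i(x)=\frac{e^{s_{i,x_i}}}{\sum_{j=1}^de^{s_{j,x_j}}}.$$
An *attention layer* is $F=b+\sum_{r=1}^N\operatorname{Att}(s^r,w^r;\cdot)$, with norm $\sum_r\|w^r\|_\infty$. This is the total readout weight when the values of each head are normalized to $[-1,1]$. In this section all scores lie in $[0,\beta]$, and the norm is minimized over both scores and values.

A *decision list* (Rivest, 1987) orders the literals in $[k]\times\mathcal X$, gives each a sign, and outputs the sign of the first literal that $z$ satisfies. Define
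$$\|g\|_{\rm DL}=\min\Big\{\sum_j|a_j|:\ g=b+\sum_ja_jL_j,\ \ L_j\text{ decision lists}\Big\}.$$
Let $\mathcal M_{\rm DL}$ be the set of interpolators on $\mathcal X^k$ that minimize this seminorm.

**Theorem 5.1.** *Let $N\ge q^k$ and $\kappa\ge C$. For every $f$ and $\mathcal D$, each minimum-norm interpolating attention layer satisfies*
$$\max_y\ \operatorname{dist}\big(F(\cdot,y),\mathcal M_{\rm DL}\big)\le C\kappa^{-1/(kq)}.$$

**Remark 5.2.** If some decision list interpolates the data, then $\mathcal M_{\rm DL}$ is the convex hull of the interpolating lists. Indeed, the minimal norm is then $1$. Lists are closed under negation, so a minimizer has the form $b+\sum a_jL_j$ with $a_j>0$ and $\sum a_j=1$. It takes both values $\pm1$, which forces $b=0$ and $L_j=f$ on $\mathcal D$.

**Example 5.3.** Let $\mathcal X=\{\pm1\}$, $k\ge2$ and $f=x_1\cdots x_k$, and let $\mathcal D$ consist of the patterns with at most one entry $-1$. Put $\tilde\kappa=(e^\beta-1)/d$, and let $n(x)$ count the entries $-1$ among $x_1,\dots,x_k$. For all $N\ge1$, $d>k$ and $\beta>0$, the minimum-norm attention layer computes exactly
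$$F(x)=1-2\,\frac{n(x)(1+\tilde\kappa)}{1+n(x)\tilde\kappa}.$$
This is the MDI as $\tilde\kappa\to0$, and $\min(x_1,\dots,x_k)$, which has degree $k$, as $\tilde\kappa\to\infty$. For $k=2$ it reads
$$F=(1-\alpha)(x_1+x_2-1)+\alpha\,x_1x_2,\qquad\alpha=\frac{e^\beta-1}{d+2(e^\beta-1)}.$$
In this model the leakage $\alpha$ is thus an explicit function of the logit range.

Both results are proved in Appendix B.

## 6. From the MDI to the Minimum under Long Training

We now drop the bound on the scores and let training set their size. For one head, define
$$R(s)=\min\big\{\|w\|_\infty:\ b+\operatorname{Att}(s,w;\cdot)\text{ is an interpolator for some }b\big\},$$
with $R(s)=\infty$ if no such $w$ exists. This is the limit of $\lambda^{-1}\min_{w,b}(\text{loss}+\lambda\|w\|_\infty)$ as $\lambda\to0$. It is therefore the objective that the scores see when the values are trained much faster and carry a small penalty.

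Since $R$ is not smooth, we use implicit gradient steps, starting from uniform attention:
$$s^0=0,\qquad s^{n+1}\in\arg\min_s\ R(s)+\frac1{2\tau}\|s-s^n\|_2^2. \tag{4}$$
Let $F_n$ be an interpolator with scores $s^n$ and $\|w\|_\infty=R(s^n)$. Every $F_n$ has zero training error.

**Theorem 6.1.** *Let $\mathcal X$ consist of $q$ equally spaced points from $-1$ to $1$. Let $2\le k<d$ and $f=x_1\cdots x_k$, and let $\mathcal D$ be the set of patterns with at most one entry different from $1$. For every step size $\tau>0$, the iterates $s^n$ and the functions $F_n$ are unique. With $\beta_n=\max s^n-\min s^n$, the following hold.*

*(i) $F_0$ is the MDI $x_1+\dots+x_k-(k-1)$, and $0\le F_n-F_0\le2k^2e^{\beta_n}/d$ for all $n$.*

*(ii) $\beta_n\to\infty$ and $F_n$ converges. The limit is $-1$ if some relevant token is $-1$, and $1$ if all are $1$. Otherwise it is a weighted mean of the relevant tokens different from $1$. In particular, for $q\le3$,*
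$$F_n\longrightarrow\min(x_1,\dots,x_k).$$

*(iii) For $q=3$ and $k=2$, there are $\epsilon_n>0$ with $\epsilon_n\to0$ such that*
$$F_n=\min(x_1,x_2)-\epsilon_n(1-x_1^2)(1-x_2^2)+o(\epsilon_n). \tag{5}$$

The proof is in Appendix C. A rearrangement argument shows that (4) coincides with the same iteration for an explicit convex function. The scores then separate into three levels: the token $-1$ rises without bound, the intermediate tokens stop moving, and all remaining scores fall without bound.

## 7. Comparison with Experiments

We ran no new experiments. The table compares (5) with Table 4 of Pushkin et al. (2024), obtained with a 12-layer Transformer at learning rate $10^{-4}$. The only fitted parameter is $\epsilon=0.02$.

| Monomial | Formula (5) | At $\epsilon=0.02$ | Measured |
|---|---|---|---|
| $1$ | $-\epsilon$ | $-0.02$ | $-0.020\pm0.028$ |
| $x_1$ | $1/2$ | $0.50$ | $0.499\pm0.000$ |
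| $x_2$ | $1/2$ | $0.50$ | $0.501\pm0.001$ |
| $x_1^2$ | $-1/2+\epsilon$ | $-0.48$ | $-0.480\pm0.027$ |
| $x_1x_2$ | $1/2$ | $0.50$ | $0.500\pm0.004$ |
| $x_2^2$ | $-1/2+\epsilon$ | $-0.48$ | $-0.481\pm0.027$ |
| $x_1^2x_2$ | $0$ | $0$ | $0.002\pm0.005$ |
| $x_1x_2^2$ | $0$ | $0$ | $0.005\pm0.003$ |
| $x_1^2x_2^2$ | $1/2-\epsilon$ | $0.48$ | $0.484\pm0.024$ |

All nine coefficients agree within $0.005$. The four with large error bars are exactly the four that depend on $\epsilon$. That network was deep and was trained by AdamW without weight decay, so the agreement is evidence for our mechanism and not a proof that it operated there. We make no claim about the run at learning rate $10^{-5}$, which had not converged.

## 8. Additional Related Literature

The closest works are Abbe et al. (2023), whose theorems cover random features and linear networks, and Pushkin et al. (2024), whose theorems cover random features. The idea that small features order polynomials by degree comes from the latter.

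A bias of Transformers towards low sensitivity was observed by Bhattamishra et al. (2023) and analyzed by Hahn (2020), Hahn and Rofin (2024) and Köver et al. (2026). Lintilhac and Shaikh (2026) give PAC-Bayes bounds for sparse low-degree functions through explicit constructions. To our knowledge, none of these works identifies the degree of the interpolator chosen on an unseen domain.

The scale $\log d$ is known in other questions about attention. Bounded logits disperse on long inputs (Veličković et al., 2024). Logarithmic logits allow selection and the representation of sparse functions (Chiang and Cholak, 2022; Edelman et al., 2022), and our construction in the selective regime follows that idea. Chen et al. (2025) find a transition for rank collapse at the same scale. Theorem 4.3 adds the exact exponent of the cost at every degree, from which the threshold for extrapolation follows.

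Studying trained networks through their representation cost goes back to Bach (2017) and Savarese et al. (2019). Producing monomials from differences of a smooth activation is classical (Pinkus, 1999), as is writing a softmax choice as a random ordering (Block and Marschak, 1960). Two-timescale training was studied by Marion and Berthier (2023). Gradient methods are known to sharpen attention (Tarzanagh et al., 2023; Varre et al., 2026), and a head is known to be able to represent a minimum (see Hsu and Xu, 2026). Theorem 6.1 shows the minimum being selected on unseen inputs in place of a linear interpolator.

## 9. Conclusion

In the minimum-norm sense, smooth Transformers have a minimal degree bias when their logit range is below $\log d$, and they lose it at $\log d$. This holds over every finite alphabet, including the Boolean one. In an attention layer, priority rules replace low degree above the threshold, and long training can carry a head across it.

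Our results for deep networks concern minimizers and networks of controlled norm. They do not show that a particular optimizer reaches these solutions, and their constants are not useful at $d=15$. Extending Theorem 6.1 to deep networks trained on a single timescale remains open.

## Appendix A. Proofs of Theorems 4.2 and 4.3

**Differences on cubes.** Let $|S|\le k$ and let $u$ be a vector-valued function on $\{0,1\}^S$. Put $\Delta_iu(t)=u(t^{i\to1})-u(t^{i\to0})$ and $\Delta_T=\prod_{i\in T}\Delta_i$. For weights $\omega\in(0,1]^S$, define the seminorm
$$[u]_\omega=\max_{\emptyset\ne T\subseteq S}\ \max_t\ \frac{\|\Delta_Tu(t)\|}{\prod_{i\in T}\omega_i}.$$
A scalar subscript means that all weights are equal.

**Lemma A.1.** *Let $G$ be smooth near the convex hull of the range of $u$, with derivatives of orders $1,\dots,k$ bounded by $A$ on that hull. Then $[G\circ u]_\omega\le k^kA(1+[u]_\omega)^k$.*

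*Proof.* Let $\tilde u$ be the multilinear extension of $u$ to $[0,1]^S$. It takes values in the convex hull. Its mixed derivative $\partial_T\tilde u$ is an average of values of $\Delta_Tu$, so it has norm at most $[u]_\omega\prod_{i\in T}\omega_i$. By the chain rule,
$$\partial_T(G\circ\tilde u)=\sum_{\{T_1,\dots,T_r\}}D^rG(\tilde u)\big[\partial_{T_1}\tilde u,\dots,\partial_{T_r}\tilde u\big],$$
where the sum runs over the at most $k^k$ partitions of $T$. Each term has norm at most $A(1+[u]_\omega)^k\prod_{i\in T}\omega_i$. Integrating over the coordinates in $T$ gives $\Delta_T(G\circ u)$. ∎

An *input cube* on $S\subseteq[d]$, with $|S|\le k$, fixes the tokens outside $S$ and offers two tokens at each position of $S$. Every state of the network is then a function on $\{0,1\}^S$.

**Lemma A.2.** *Let $\theta\in\Theta(B,\beta)$, $B\ge2$ and $\kappa\le1$. After every sublayer, $[h_i]_\kappa\le B^C$ for every position $i$ and every input cube with $i\notin S$.*

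*Proof.* The map $\nu$ and each of its derivatives are bounded on $\mathbb R^m$. Hence all states have norm at most $B^C$. We use induction over the $2L$ sublayers.

Initially $h_i$ is constant on the cube. An MLP sublayer applies to $h_i$ a map whose derivatives of orders $1,\dots,k$ are at most $B^C$, so Lemma A.1 preserves the claim.

Consider an attention sublayer. Fix $i$, a cube with $i\notin S$, and one head, and write $\ell_j$ for $\ell_{ij}$. Let $\omega^j$ have weight $1$ at $j$ if $j\in S$, and weight $\kappa$ at all other coordinates.

We first claim that $[h_j]_{\omega^j}\le B^C$ for all $j$. For $j\notin S$ this is the induction hypothesis. For $j\in S$, apply the hypothesis on the two faces $t_j=0$ and $t_j=1$. This handles the sets $T$ with $j\notin T$. For $j\in T$, use $\|\Delta_Th_j\|\le2\max_t\|\Delta_{T\setminus\{j\}}h_j\|$, together with the bound on the states when $T=\{j\}$.

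We also have $[h_i]_{\omega^j}\le[h_i]_\kappa$. Lemma A.1 applied to the pair $(h_i,h_j)$ gives
$$\big[(\ell_j,\nu(h_j))\big]_{\omega^j}\le K\quad\text{for all }j,\qquad\text{where }1\le K\le B^C. \tag{6}$$
If $2kK\kappa>1$, then $\kappa^{-k}\le B^C$, and the conclusion follows from the bound on the states. So assume $2kK\kappa\le1$. Define
$$e_j(t)=\frac{\exp\ell_j(t)}{\sum_{j'}\exp\ell_{j'}(0)},\qquad U(t)=\sum_je_j(t),\qquad\bar e_j=\max_te_j(t).$$

For $j\notin S$, (6) gives $|\ell_j(t)-\ell_j(0)|\le kK\kappa\le\frac12$, so $e_j(t)$ is within a factor $2$ of $e_j(0)$. The bound on the logit range gives $e_j(t)/U(t)\le\kappa$ for all $j$. The positions in $S$ therefore contribute at most half of $U(t)$. Since $U(0)=1$, it follows that
$$\tfrac14\le U(t)\le4,\qquad\sum_{j\notin S}\bar e_j\le2,\qquad\bar e_j\le4\kappa\ \text{ for }j\in S.$$

Apply Lemma A.1 to (6) and the map $(\ell,v)\mapsto e^\ell(1,v)/\sum_{j'}\exp\ell_{j'}(0)$. Its derivatives on the relevant convex hull are at most $C\bar e_j$. Thus, for $T\neq\emptyset$,
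$$\big\|\Delta_T\big(e_j\cdot(1,\nu(h_j))\big)\big\|\le B^C\,\bar e_j\,\kappa^{|T\setminus\{j\}|}.$$
The factor $\kappa$ that is missing when $j\in T$ is supplied by $\bar e_j$:
$$\sum_j\bar e_j\,\kappa^{|T\setminus\{j\}|}\le(2+4k)\,\kappa^{|T|}.$$
Hence $[(U,Y)]_\kappa\le B^C$, where $Y=\sum_je_j\nu(h_j)$.

The map $(U,Y)\mapsto Y/U$ has bounded derivatives on the convex set $\{\frac14\le U\le4,\ \|Y\|\le4\}$. A last use of Lemma A.1 gives $[Y/U]_\kappa\le B^C$. Multiplying by $V_r$, summing over heads and adding $h_i$ completes the induction. ∎

Position $0$ never belongs to $S$. Lemmas A.1 and A.2, with formula (2), therefore give
$$\big|\widehat{F(\cdot,y)}(T,c)\big|\le B^C\|a\|\,\kappa^{|T|}\qquad(T\ne\emptyset,\ \kappa\le1). \tag{7}$$

For the matching construction, put
$$\eta=\frac{e^\beta}{ke^\beta+d+1-k},\qquad\rho=\sqrt{4/3+k\eta^2}.$$
Note that $\min(\kappa,1)/(k+1)\le\eta\le1$.

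**Lemma A.3.** *Let $u:\mathcal X^k\to\mathbb R$ satisfy $|\hat u(T,c)|\le K\eta^{|T|}$ for all $T,c$, where $K\ge1$. There are a unit vector $e_\star$ and a network with logit range at most $\beta$ whose final state satisfies*
$$\langle e_\star,\nu(h_0)\rangle=\frac{u(z)}{\sqrt{\rho^2+u(z)^2}}\quad\text{on }\mathcal X^d.$$
*Its weights have norm at most $C_1\max(K,\beta)$, where $C_1=C_1(k,q,\sigma)$.*

*Proof.* Choose orthonormal vectors $e_0$, $e_\star$ and $e_{i,c}$ for $i\le k$, $c\in\mathcal X$. All weights not specified below are zero.

*First block.* Number the tokens $1,\dots,q$. Set $E_c=c\,e_0$ and $P_i=q\min(i,k+1)\,e_0$. The state then determines whether a position is the classification token, a relevant position (and which one), or an irrelevant position. It also determines the token. The normalized states are $t_1e_0,\dots,t_ne_0$ with distinct $t_r$, where $n=(k+1)q+1$.

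The vectors $(\sigma(wt_r+b'))_{r\le n}$, for $w,b'\in\mathbb R$, span $\mathbb R^n$. Indeed, suppose $\mu$ is orthogonal to all of them. Differentiating $j$ times at $w=0$ gives $\sigma^{(j)}(b')\sum_r\mu_rt_r^j=0$. Since $\sigma$ is not a polynomial, $\sum_r\mu_rt_r^j=0$ for all $j$, so $\mu=0$.

Thus $n$ neurons can add any prescribed vectors to these $n$ states. We choose them so that, after the block,
$$\nu(h_0)=\tfrac12e_0,\qquad\nu(h_i)=\tfrac12e_{i,x_i}\ \ (1\le i\le k),\qquad h_i=0\ \ (i>k).$$
These weights depend only on $k,q,\sigma$.

*Second attention sublayer.* Use one head with $Q=4\beta\,e_0\big(\sum e_{i,c}\big)^\top$ and $V=2\sum e_{i,c}e_{i,c}^\top$. The logit $\ell_{0j}$ equals $\beta$ for $1\le j\le k$, and all other logits vanish. The classification state becomes
$$h_0=\frac{e_0}{\sqrt3}+\eta\sum_{i\le k}e_{i,x_i}.$$
Hence $1+\|h_0\|^2=\rho^2$ and $\langle e_{i,c},\nu(h_0)\rangle=(\eta/\rho)\mathbf 1[x_i=c]$.

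*Second MLP.* There is an interval $[b_0,b_0+k\delta]$, with $\delta>0$, on which none of $\sigma',\dots,\sigma^{(k)}$ vanishes. To find it, take an interval on which $\sigma^{(k)}\ne0$. By Rolle's theorem the lower derivatives have finitely many zeros there, and we pass to a subinterval.

For each of the $q^k$ pairs $(T,c)$, one neuron with bounded incoming weights computes
$$\psi_{T,c}=\sigma\Big(b_0+\delta\eta\sum_{i\in T}\mathbf 1[x_i=c_i]\Big).$$
For $T\ne\emptyset$, there is a point $\xi_T$ of the interval, independent of $x$, such that
$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\psi_{T',c_{T'}}=(\delta\eta)^{|T|}\sigma^{(|T|)}(\xi_T)\,\chi_{T,c}.$$
Indeed, if $x_i\ne c_i$ for some $i\in T$, the terms cancel in pairs. Otherwise the sum is a forward difference of $\sigma$ of order $|T|$, and the mean value theorem applies.

By the hypothesis on $\hat u$, the function $u$ is a constant plus a combination of the $\psi_{T,c}$, with all coefficients $O(K)$. Let the MLP add $u(z)e_\star$ to $h_0$. The remaining blocks act as the identity, and the final normalization gives the stated formula. ∎

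**Proof of Theorem 4.3.** For $\kappa\le1$ the lower bound is (7). For every $\kappa$ we have $|F-b|\le\|a\|$, so $\mathcal C(g)\ge1$.

For the upper bounds, let $\zeta(r)=r/\sqrt{1-r^2}$ and $u=\rho\,\zeta(\lambda g)$ with $\lambda\in(0,1)$. Then $u/\sqrt{\rho^2+u^2}=\lambda g$. The network of Lemma A.3 with $a=e_\star/\lambda$ and $b=0$ computes $g$. It remains to choose $\lambda$.

If $\kappa\le1$, take $\lambda=\eta^p/2$. Differences of $g$ of order greater than $p$ vanish, so $[\lambda g]_\eta\le2^k$ on every cube. Also $|\lambda g|\le\frac12$. By Lemma A.1, the hypothesis of Lemma A.3 holds with $K$ depending only on $k$. The weights are at most $B$ when $C_0$ is large, and $\|a\|=2\eta^{-p}\le C\kappa^{-p}$.

If $\kappa\ge1$, then $\eta\ge1/(k+1)$. Since $\|u\|_\infty\le\rho(1-\lambda)^{-1/2}$, we may take $K=C_2(1-\lambda)^{-1/2}$ with $C_2=C_2(k)\geq1$. Choose $1-\lambda=(C_1C_2/B)^2$, which is at most $\frac12$ when $C_0$ is large. The weights are at most $B$, and $\|a\|=1/\lambda\le1+C/B^2$. ∎

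**Proof of Theorem 4.2 and of (3).** Interpolating networks exist by Theorem 4.3. They satisfy $|b|\le1+\|a\|$, so the minimum is attained by compactness.

Let $J$ be a linear right inverse of the restriction map from $\Pi_{p_*}$ onto $\Pi_{p_*}|_{\mathcal D}$. There are finitely many pairs $(\mathcal D,p_*)$, so we may take $\|J\|\le C$.

Suppose $\kappa\le1$, and fix any network in the class and any $y$. Let $g_1$ be the part of the expansion (2) of $F(\cdot,y)$ with $|T|\le p_*$. By (7),
$$\|F(\cdot,y)-g_1\|_\infty\le B^C\|a\|\kappa^{p_*+1}.$$
By the definition of $p_*$, the restriction $(f-g_1)|_{\mathcal D}$ lies in the domain of $J$. The function $g_1+J\big((f-g_1)|_{\mathcal D}\big)$ belongs to $\mathcal M$, and the triangle inequality gives (3).

Theorem 4.3, applied to an affine rescaling of $J(f|_{\mathcal D})$, gives $R_*\le C\kappa^{-p_*}$. Substituting this into (3) proves (i).

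Suppose $\kappa\ge1$. Every interpolator with values in $[-1,1]$ has cost at most $1+C/B^2$, and such interpolators exist. Thus $1\le R_*\le1+C/B^2$, which proves the second claim of (ii). Finally, $\max F-\min F\le2R_*$, and $F$ takes the values $\pm1$. Hence $\|F\|_\infty\le2R_*-1$, which proves the first claim. ∎

## Appendix B. Proofs of Theorem 5.1 and Example 5.3

**Proof of Theorem 5.1.** Each $2\chi_{T,c}-1$ is a decision list: place first the literals that contradict $c$, with sign $-1$, and give all others sign $+1$. Therefore $\|g\|_{\rm DL}\le C\|g\|_\infty$ for all $g$.

*Heads are mixtures of lists.* Fix a head and $y$. Let $\xi_1,\dots,\xi_d$ be independent standard Gumbel variables. The maximizer of $s_{i,x_i}+\xi_i$ has law $p(x)$, so the head outputs the expected value at the maximizing position.

Given $\xi$, order the literals in $[k]\times\mathcal X$ by decreasing $s_{i,c}+\xi_i$. Ties almost surely occur only within a position, where they are harmless. For every literal that falls below the best irrelevant position, replace its value by the value at that position. The value at the maximizer is then the value of the first literal satisfied by $z$.

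Rounding the values at random to $\pm\|w\|_\infty$, without changing their means, expresses this function as $\|w\|_\infty$ times an average of decision lists. Averaging over $\xi$ and summing over heads gives
$$\|F(\cdot,y)\|_{\rm DL}\le\sum_r\|w^r\|_\infty. \tag{8}$$

*Lists are nearly heads.* Let $\Lambda=\kappa^{1/(kq)}$. Given a list $L$, assign to its $j$-th literal from the end the score $\log(d\Lambda^j)\in[0,\beta]$, and use its sign as its value. Give the irrelevant literals score and value $0$. The resulting head $\phi_L$ depends only on $z$. The first satisfied literal receives attention at least $1-k/\Lambda$, so $\|\phi_L-L\|_\infty\le2k/\Lambda$.

Take an optimal decomposition of a function $g$ and replace each $L$ by $\phi_L$. The remainder has seminorm at most $(C/\Lambda)\|g\|_{\rm DL}$. Repeat on the remainder. For $\Lambda\ge2C$, summing the geometric series gives
$$g=b+\sum_La_L\phi_L,\qquad\sum_L|a_L|\le(1+2C/\Lambda)\|g\|_{\rm DL}.$$
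This linear system has $q^k$ equations, so it has a solution minimizing $\sum|a_L|$ with at most $q^k$ nonzero $a_L$. It is thus realized with $N$ heads. In particular, interpolating layers exist, and a minimum-norm one exists by compactness.

*Conclusion.* Let $r_*\le C$ be the least seminorm of an interpolator. The construction and (8) show that every minimum-norm layer satisfies $\|F(\cdot,y)\|_{\rm DL}\le r_*+C/\Lambda$.

There are finitely many lists, so $\|\cdot\|_{\rm DL}$ is a maximum of finitely many linear forms. Thus $\mathcal M_{\rm DL}$ is the solution set of the finite linear system $g|_{\mathcal D}=f|_{\mathcal D}$, $\|g\|_{\rm DL}\le r_*$. Hoffman's (1952) theorem bounds the distance to the solution set of a consistent finite linear system by the largest violation, times a constant that depends only on the coefficient matrix. The distance is therefore at most $C/\Lambda$. ∎

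**Lemma B.1.** *Let $x,x'$ differ only at position $i$. For one head, let $R=\|w\|_\infty$, $\pi=p_i(x)$ and $\pi'=p_i(x')$. Let $\bar w$ be the softmax average of the values at the other positions. Then*
$$\operatorname{Att}(x)-\operatorname{Att}(x')\le\pi(R-\bar w)+\pi'(R+\bar w)\le2R\max(\pi,\pi').$$
*The first inequality is an equality only if $w_{i,x_i}=R$ and $w_{i,x_i'}=-R$.*

*Proof.* The difference equals $\pi(w_{i,x_i}-\bar w)+\pi'(\bar w-w_{i,x'_i})$. Moreover $\pi,\pi'>0$ and $|\bar w|\le R$. ∎

**Proof of Example 5.3.** Every attention weight is at most $\bar\pi=e^\beta/(e^\beta+d-1)$. Let $x$ have all relevant tokens equal to $1$, and let $x'$ flip position $i\le k$. The labels differ by $2$, so Lemma B.1 shows that the norm is at least $1/\bar\pi$.

This value is attained by one head with $R=1/\bar\pi$ and $b=1-R$. It gives score $\beta$ and value $-R$ to the literals $(i,-1)$ with $i\le k$, and score $0$ and value $R$ to all others. It computes the stated function.

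In any minimizer, every nonzero head must satisfy $\operatorname{Att}(x)-\operatorname{Att}(x')=2R\bar\pi$, for its own $R$ and for all $i\le k$ and all $y$. Then $\max(\pi,\pi')=\bar\pi$, which forces the scores at all other positions to be $0$. Since $k\ge2$, varying $i$ and $y$ shows that all scores vanish except those of the relevant literals $(i,-1)$.

Thus $\pi=1/d<\bar\pi$. Equality in Lemma B.1 now forces $\pi'=\bar\pi$, $\bar w=R$, $w_{i,1}=R$ and $w_{i,-1}=-R$. Every nonzero head is therefore a positive multiple of the one above, which determines $F$. ∎

## Appendix C. Proof of Theorem 6.1

Index the tokens by $c=0,\dots,q-1$, where token $c$ is the number $1-2\delta_c$ and $\delta_c=c/(q-1)$. We view $s$ as a matrix with one row per position.

**Step 1: a convex comparison function.** For $i\le k$, define
$$Z_i(s)=\sum_{j\le k,\ j\ne i}e^{s_{j,0}}+\frac1q\sum_{j>k}\sum_ce^{s_{j,c}},\qquad G(s)=\max_{i\le k,\ c\ge1}\delta_c\big(1+Z_i(s)e^{-s_{i,c}}\big).$$
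The function $G$ is convex, and $G>1$. Let $s^\uparrow$ be obtained by sorting each of the first $k$ rows in nondecreasing order. We need three facts.

(a) *For all $s$, $i\le k$ and $c\ge1$, we have $R(s)\ge\delta_c\big(1+Z_i(s)e^{-s^\uparrow_{i,c}}\big)$. In particular $R(s)\ge G(s^\uparrow)$.*

Among the $c+1$ tokens of lowest score in row $i$, two differ as numbers by at least $2\delta_c$. Place either of them at position $i$, token $0$ at the other relevant positions, and a token of highest score at each irrelevant position. Both inputs are seen, and their labels differ by at least $2\delta_c$. In both, the attention on $i$ is at most $\big(1+Z_i(s)e^{-s^\uparrow_{i,c}}\big)^{-1}$. Lemma B.1 gives the first claim. The second follows from $Z_i(s)\ge Z_i(s^\uparrow)$.

(b) *If token $0$ has the lowest score in each relevant row, then $R(s)\ge G(s)$.*

Apply the same argument to the pair of tokens $0$ and $c$.

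(c) *If each irrelevant row is constant, then $R(s)\le G(s)$.*

Give the value $G(s)$ to token $0$ and to all irrelevant literals. Set $b=1-G(s)$ and
$$w_{i,c}=G(s)-2\delta_c\big(1+Z_i(s)e^{-s_{i,c}}\big)\qquad(i\le k,\ c\ge1). \tag{9}$$
These values lie in $[-G(s),G(s)]$ and interpolate the data.

**Step 2: the iterates.** Call $s$ *regular* if its relevant rows are equal and nondecreasing, and all its irrelevant entries are equal. The point $s^0$ is regular. By (a) and (c), $R=G$ at regular points.

Suppose $s^n$ is regular. Put $D(s)=\|s-s^n\|_2^2/(2\tau)$. The rearrangement inequality gives $D(s^\uparrow)\le D(s)$.

Let $\hat s$ be the unique minimizer of the strongly convex function $G+D$. By symmetry, its relevant rows are equal and its irrelevant entries are equal. By (a) and (c), $G(\hat s^\uparrow)\le G(\hat s)$, so uniqueness gives $\hat s^\uparrow=\hat s$. Hence $\hat s$ is regular. For every $s$,
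$$R(s)+D(s)\ge G(s^\uparrow)+D(s^\uparrow)\ge G(\hat s)+D(\hat s)=R(\hat s)+D(\hat s).$$
So $\hat s$ solves (4), and any solution $s$ has $s^\uparrow=\hat s$ and $R(s)=G(\hat s)$.

Suppose such a solution had $s_{j,0}>\hat s_{j,0}$ for some $j\le k$. For a relevant $i\ne j$ we would have $Z_i(s)>Z_i(\hat s)$. By symmetry the maximum defining $G(\hat s)$ is attained in row $i$, so (a) would give $R(s)>G(\hat s)$, a contradiction. Therefore (b) applies to $s$. It follows that $s$ minimizes $G+D$, and $s=\hat s$.

By induction, the iterates are unique and regular, and they are the implicit gradient iterates of $G$.

For a regular point, write $s_c$ for the relevant scores and $s_*$ for the irrelevant score. Put
$$A_c=e^{s_c},\qquad A_*=e^{s_*},\qquad Z=(k-1)A_0+(d-k)A_*.$$
Call $c\ge1$ *active* if $\delta_c(1+Z/A_c)=G$. The optimality condition says that $(s^n-s^{n+1})/\tau$ is a convex combination of the gradients of the active terms at $s^{n+1}$. Average it over permutations of the relevant rows. We obtain a probability vector $\mu$ on the active indices such that
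$$s_c^{n+1}-s_c^n=\frac{\tau\mu_c\delta_cZ}{kA_c}\ \ (c\ge1),\qquad s_0^{n+1}-s_0^n=-\frac{k-1}k\Gamma_nA_0,\qquad s_*^{n+1}-s_*^n=-\frac1q\Gamma_nA_*. \tag{10}$$
Here $\Gamma_n=\tau\sum_c\mu_c\delta_c/A_c>0$, and the right-hand sides are evaluated at $s^{n+1}$.

Thus $s_0$ and $s_*$ strictly decrease, while $s_c$ is nondecreasing for $c\ge1$. Summing (10) over all entries gives
$$k\sum_{c=0}^{q-1}s_c+(d-k)\,q\,s_*=0\qquad\text{at every step.} \tag{11}$$

**Step 3: the function $F_n$.** Let $n\ge1$ and $R=R(s^n)$. Take an active $c$ and a position $i\le k$. Apply Lemma B.1 to an input with token $0$ at all relevant positions, and to the same input with token $c$ at position $i$. Here $\pi<\pi'$ because $A_0<1\le A_c$, and $R\pi'=\delta_c$ because $c$ is active. Hence
$$2\delta_c\le\pi(R-\bar w)+\pi'(R+\bar w)=2\delta_c-(\pi'-\pi)(R-\bar w).$$
This forces $\bar w=R$. Varying $i$ and $y$, we find that token $0$ and all irrelevant literals have value $R$. Interpolation then forces $b=1-R$ and (9).

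For an input $x$, let $I$ be the set of relevant positions whose token index $c_i$ is not $0$. Let
$$Z_x=\sum_{i\in I}A_{c_i}+(k-|I|)A_0+(d-k)A_*$$
be its softmax denominator. We obtain
$$F_n(x)=1-\sum_{i\in I}(1-x_i)\,\frac{A_{c_i}+Z}{Z_x}. \tag{12}$$
For $n=0$ the model is additive in the tokens. The seen domain determines an additive function uniquely, so $F_0=1-\sum_{i\in I}(1-x_i)$. This is the MDI, and it agrees with (12).

Finally,
$$1-\frac{A_{c_i}+Z}{Z_x}=\sum_{j\in I\setminus\{i\}}\frac{A_{c_j}-A_0}{Z_x}\in\big[0,\ ke^{\beta_n}/d\big].$$
Since $0\le1-x_i\le2$, this proves (i).

**Step 4: the limit.** We claim that $\sum_n\Gamma_n=\infty$. Otherwise (10) and $A_0,A_*\le1$ would bound $s_0$ and $s_*$ from below. By (11), all scores would be bounded. Then $\Gamma_n\ge\tau\delta_1/\max_cA_c$ would be bounded away from zero, a contradiction.

If $A_0$ had a positive limit, (10) would now give $s_0\to-\infty$, which is contradictory. So $A_0\to0$, and likewise $A_*\to0$. Hence $Z\to0$.

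For $1\le c\le q-2$, we eventually have $\delta_c(1+Z/A_c)\le\delta_c(1+Z)<1<G$. These indices become inactive, so their scores are eventually constant. By (11), $A_{q-1}\to\infty$, and thus $\beta_n\to\infty$. For $I\ne\emptyset$, formula (12) gives
$$F_n(x)=\frac{\sum_{i\in I}A_{c_i}x_i}{\sum_{i\in I}A_{c_i}}+o(1).$$
The weight of the token $-1$ diverges, and the other weights are eventually constant. Also $F_n(x)=1$ when $I=\emptyset$. This proves (ii).

For $q=3$ and $k=2$, formula (12) gives the values at the unseen points $(x_1,x_2)$:
$$F_n(0,0)=-\frac{Z+A_0}{2A_1+Z-A_0},\qquad F_n(-1,-1)=-1-\frac{2(Z+A_0)}{2A_2+Z-A_0},$$
$$F_n(0,-1)=F_n(-1,0)=-1+\frac{A_1-Z-2A_0}{A_1+A_2+Z-A_0}.$$
Set $\epsilon_n=-F_n(0,0)$. It is positive and of exact order $Z$, since $A_1$ is eventually constant. The other three values differ from $-1$ by $O(1/A_2)$. By (11),
$$1/A_2=A_0A_1A_*^{3(d-2)/2}=o(Z).$$
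The indicator of $(0,0)$ is $(1-x_1^2)(1-x_2^2)$, so (5) follows. ∎
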